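# Sharp Thresholds for Selecting Training Data under Label Noise with Data Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets often contain mislabeled samples, and $k$-nearest neighbors ($k$-NN) is a common tool for finding them. Shubham et al. (2026) argued that rotation or permutation invariance keeps $k$-NN close to the Bayes classifier in high dimension, when $n$ clean samples are mixed with corrupted samples at mutual distance at least $\Delta$. We prove upper and lower bounds in this model for every compact group of orthogonal transformations and every feature distribution. For permutation symmetry and uniform features on $[0,1]^d$, we obtain a convergence rate that does not depend on $d$. When $d\gg\log^3 n$, we determine three exact thresholds for $\Delta^2\log n$. The Bayes classifier becomes learnable at $(6\sqrt3-9)/8$, the clean subset becomes recoverable at $16\pi/\Gamma(1/4)^4$, and $k$-NN starts to work at $9/16$. The first two thresholds are limits on all methods. The second is attained by a polynomial-time rule that uses only the features and $\Delta$.

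## 1 Introduction

Cheap annotation produces large datasets with unreliable labels. One remedy is to select a clean subset, which can then be reused for any downstream model. The *cutstats* method (Muhlenbach et al., 2004; Lang et al., 2022) does this by comparing each label with the labels of its nearest neighbors.

Shubham et al. (2026) analyze cutstats through the $k$-NN vote, in the noise model of Bahri et al. (2020). In that model, $n$ clean samples are mixed with an arbitrary set of corrupted samples at mutual distance at least $\Delta$. The guarantee of Bahri et al. requires

$$K_l(d)\log^2(1/\nu)\,n^{\rho/(\rho+d)}\le k\le K_u(d)\,\Delta^d n, \tag{1}$$

where $\rho$ is a Hölder exponent and $\nu$ is a failure probability. The main results of Shubham et al. (Propositions 3.5–3.7) state that this window closes as $d$ grows, and that invariance under $SO(d)$ or $S_d$ reopens it.

These results leave three gaps. First, the risk bound attached to (1) contains $(k/n)^{\rho/d}$, which tends to one as $d$ grows. Second, the argument for $S_d$ gains a factor $d!$ in the density but keeps the support regularity constant fixed, although that constant is at most $1/d!$ on the sorted cube. Third, (1) is only a sufficient condition. It does not say when $k$-NN fails or whether another method could succeed.

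We close these gaps. Our contributions are as follows.

- For every group and distribution, we determine the best possible subset selection error up to a constant factor, when the class probabilities are bounded away from $0$ and $1$. We also bound the downstream risk without a conditional independence assumption.
- For every group and distribution, we prove a $k$-NN bound with no density or support assumption, and a lower bound that applies to all methods.
- For $SO(d)$, we weaken the required separation from $\Delta\gtrsim n^{-1/(1+\rho)}$ to $\Delta\gg 1/n$, and show that this exponent is optimal.
- For $S_d$ and uniform features, we replace (1) by a window and a rate that are free of $d$. In high dimension we then prove the following exact thresholds, which are our main result (Theorem 3.7).

| Task | Threshold for $\Delta^2\log n$ | Method that attains it |
|---|---|---|
| Approximate the Bayes classifier | $(6\sqrt3-9)/8\approx0.174$ | certified vote |
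| Recover the clean subset | $16\pi/\Gamma(1/4)^4\approx0.291$ | semidefinite selection |
| Approximate the Bayes classifier by $k$-NN | $9/16=0.5625$ | $k$-NN on sorted features |

## 2 Related Work

### 2.1 Label Noise

Nearest neighbor editing goes back to Wilson (1972). Rates under random label noise are given by Reeve and Kabán (2019) and Cannings et al. (2020). For arbitrary separated corruption, the closest results are those of Bahri et al. (2020) and Shubham et al. (2026). We know of no earlier lower bound on the separation needed in this model.

Our $k$-NN bound combines the ball-mass analysis of Chaudhuri and Dasgupta (2014) with the packing bound of Rankin (1955). Gottlieb et al. (2014) clean a sample using a vertex cover of a proximity graph. Feige and Krauthgamer (2000) recover a planted set using the theta function of Lovász (1979). Our selection rule builds on both ideas.

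### 2.2 Group Invariance and High-Dimensional Geometry

Bietti et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain from invariance for regression on uncorrupted data. Chaimanowong and Zhu (2024) study sorting for kernel interpolation and point out the narrow corners of the sorted domain.

Our exact constants come from approximating a sorted vector by a Brownian bridge (Csörgő and Révész, 1978). The mass of a ball around a typical Gaussian center was studied by Dereich (2003) and Dereich and Lifshits (2005). We rederive the case we need and also treat atypical centers, which are hubs in the sense of Radovanović et al. (2010). The Gaussian coupling behind our second threshold is familiar from rate–distortion–perception theory (Qian et al., 2024; Serra et al., 2025).

## 3 Methods

### 3.1 Problem Definition

Let $G$ be a compact subgroup of $O(d)$. We identify each point with its orbit and use the metric

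$$\operatorname{dist}(x,x')=\min_{g\in G}\|x-g\cdot x'\|_2 .$$

For the groups considered by Shubham et al., this is the distance between their invariant representations: $\|x\|_2$ for $SO(d)$ with $d\ge2$, and $\operatorname{sort}(x)$ for $S_d$. We write $B(x,r)$ for a closed ball.

The clean dataset $\mathcal D$ consists of $n$ independent samples with $x_i\sim\mu$ and $\mathbb P(y_i=1\mid x_i)=\eta(x_i)$, where $\eta$ is invariant. After seeing $\mathcal D$, an adversary adds a finite set $\mathcal C$ of samples with arbitrary labels and pairwise distances at least $\Delta$. The size of $\mathcal C$ is unrestricted. The learner receives $\mathcal D\cup\mathcal C$ in uniformly random order, and this order breaks distance ties.

Let $\eta^*=\mathbf 1\{\eta\ge1/2\}$ be the Bayes classifier. The excess risk of a classifier $\mathcal M$ is

$$\mathcal E(\mathcal M)=\int|2\eta-1|\,\mathbf 1\{\mathcal M\ne\eta^*\}\,d\mu .$$

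The error of a selected subset $\mathcal S$ is $|\mathcal S\triangle\mathcal D|$, the number of clean samples dropped plus corrupted samples kept.

Upper bounds on $\mathcal E$ assume the Hölder and Tsybakov conditions

$$|\eta(x)-\eta(x')|\le L\operatorname{dist}(x,x')^\rho,\qquad \mu\{0<|2\eta-1|\le t\}\le C_\beta t^\beta\quad(t>0), \tag{2}$$

with $0<\rho\le1$ and $\beta\ge0$. The second condition is vacuous for $\beta=0$ and $C_\beta=1$. The constant $K$ depends only on $L,\rho,\beta,C_\beta$. Upper bounds hold for every adversary. Lower bounds hold for some adversary, even if the learner knows $\mu$, $n$ and $\Delta$.

### 3.2 Methodology

Join two samples by an edge when their distance is less than $\Delta$. The only constraint on $\mathcal C$ is that it is an independent set of this graph. Let $\mathcal G$ be the graph restricted to the clean samples.

Each task corresponds to a different geometric property. Approximating the Bayes classifier requires $\mathcal G$ to have vertices of large degree. Recovering the clean subset requires $\mathcal G$ to have no large independent set. The $k$-NN vote requires neighborhoods so small that they cannot hold many corrupted samples. We first prove general statements of this kind, and then locate the three transitions for sorted data. All proofs are in the appendices.

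### 3.3 Performance of the Selected Subset

For a graph, consider the semidefinite program

$$\max\sum_{i\ge1}\|v_i\|^2\quad\text{subject to}\quad\|v_0\|=1,\quad\langle v_0,v_i\rangle=\|v_i\|^2,\quad\langle v_i,v_j\rangle=0\ \text{ for each edge }ij. \tag{3}$$

Its value is the Lovász number $\vartheta$. *Semidefinite selection* solves (3) on the graph of all observed samples and keeps those with $\|v_i\|^2<1/2$. Let $\alpha$ denote the independence number.

**Proposition 3.1 (Subset selection).** For every $G$ and $\mu$:

1. Deleting a maximum independent set of the observed graph gives $|\mathcal S\triangle\mathcal D|\le2\alpha(\mathcal G)$. Semidefinite selection gives $|\mathcal S\triangle\mathcal D|\le4\vartheta(\mathcal G)$.
2. If $\delta\le\eta\le1-\delta$, every rule has $\mathbb E|\mathcal S\triangle\mathcal D|\ge2\delta\,\mathbb E\alpha(\mathcal G)$, even when $\eta$ is known.
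3. If $\mathcal M$ minimizes the training error on $\mathcal S$ over a VC class $\mathcal H$, its clean risk satisfies, for an absolute constant $C$,
$$\mathbb E\operatorname{err}(\mathcal M)-\inf_{\mathcal H}\operatorname{err}\le C\sqrt{\operatorname{VC}(\mathcal H)/n}+\mathbb E|\mathcal S\triangle\mathcal D|/n .$$

It suffices to solve (3) to additive accuracy one. This takes polynomial time and adds at most two errors.

### 3.4 Bayes Optimal Classifier and $k$-NN

Let $\eta_k$ be the $k$-NN classifier on $\mathcal D\cup\mathcal C$. Let $M(r)$ be the largest number of $\Delta$-separated points in a ball of radius $r$.

**Proposition 3.2 (Performance of $k$-NN).** For every $G$, $\mu$, $1\le k\le n$ and $r>0$,

$$\mathbb E\,\mathcal E(\eta_k)\le K\Big(\frac1{\sqrt k}+r^\rho+\frac{M(r)}k\Big)^{1+\beta}+\mu\Big\{x:\mu(B(x,r))<\frac{2k}n\Big\}.$$

If $r<\Delta/\sqrt2$, then $M(r)\le\Delta^2/(\Delta^2-2r^2)$.

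The next result limits all methods.

**Proposition 3.3 (Impossibility).** Suppose that, with probability at least $1-\nu$, the graph $\mathcal G$ has maximum degree at most $D$, where $D\ge1$. Put $t=1/(27D^2)$. Every method has $\mathbb E\,\mathcal E\ge(1-\nu)t/2$ for one of the two constant functions $\eta\equiv(1\pm t)/2$.

These functions satisfy (2) whenever $C_\beta\ge t^{-\beta}$. For raw uniform features on the cube, $\mathcal G$ has an edge with probability at most $n^2v_d\Delta^d$, where $v_d$ is the volume of the unit ball. Hence, for fixed $n$ and $\Delta$ and large $d$, every method fails. This strengthens Proposition 3.5 of Shubham et al., which shows only that (1) is empty. Since constants are invariant, it also shows that separation must be assumed between orbits for symmetry to help.

Conversely, a small population of high-degree points is enough for learning. Fix $k\ge1$, $R>0$ and a finite family $\mathcal A$ of pairs of Borel sets $(U,V)$ such that

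$$\operatorname{dist}(u,v)<\Delta\quad\text{for all }u\in U,\ v\in V,\qquad n\mu(V)\ge k. \tag{4}$$

Call $V$ *crowded* if it contains more than $(1+k^{-1/4})n\mu(V)+1$ observed samples. For a query $x$, let $\mathcal A(x)$ consist of the pairs with $U\cup V\subseteq B(x,R)$, and let $H(x)$ be the union of their sets $U$. The *certified vote* predicts as follows.

- If some $V$ in $\mathcal A(x)$ is not crowded, return the majority label in $V$.
- Otherwise, return the majority label in $H(x)$.

An uncrowded $V$ is almost clean, while a crowded $V$ certifies that its partner $U$ is entirely clean. This rule uses $\mu$, $n$ and $\Delta$.

**Proposition 3.4 (Certified vote).** For every $G$ and $\mu$, the certified vote satisfies

$$\mathbb E\,\mathcal E\le K\big(k^{-1/4}+R^\rho\big)^{1+\beta}+4|\mathcal A|e^{-\sqrt k/12}+\mu\{x:n\mu(H(x))<k\}.$$

### 3.5 Orthogonal and Permutation Groups

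For $SO(d)$, the density and support assumptions of Shubham et al., applied to $\|x\|_2$, imply the hypothesis below.

**Proposition 3.5 (Orthogonal group).** Let $G=SO(d)$ with $d\ge2$. Suppose $\mu(B(x,r))\ge c_0r$ for all $r\le1$ and $\mu$-almost every $x$. For $1\le k\le c_0n/2$,

$$\mathbb E\,\mathcal E(\eta_k)\le K'\Big(\frac1{\sqrt k}+\Big(\frac kn\Big)^\rho+\frac1{n\Delta}\Big)^{1+\beta},$$

where $K'$ depends only on $c_0$ and the parameters in (2). Conversely, suppose the density of $\|x\|_2$ is bounded by a fixed constant and $\Delta\le n^{-1-\epsilon}$ for a fixed $\epsilon>0$. Then no method has vanishing worst-case excess risk over constant $\eta$.

For the remaining results, $G=S_d$ and the features are uniform on $[0,1]^d$.

**Proposition 3.6 (Permutation group, all dimensions).** For every $d\ge1$ and $1\le k\le ne^{-864/\Delta^2}$,

$$\mathbb E\,\mathcal E(\eta_k)\le K\Big(\frac1{\sqrt k}+\frac1{\log^{\rho/2}(n/k)}\Big)^{1+\beta}.$$

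**Theorem 3.7 (Permutation group, exact thresholds).** Let $n\to\infty$ with $d/\log^3n\to\infty$ and $\Delta^2\log n\to a\in(0,\infty)$. Put

$$a_1=\frac{6\sqrt3-9}8,\qquad a_2=\frac{16\pi}{\Gamma(1/4)^4},\qquad a_3=\frac9{16}.$$

1. **Bayes classifier.** If $a>a_1$, a certified vote has $\mathbb E\,\mathcal E=O((\log n)^{-\rho(1+\beta)/2})$. If $a<a_1$, every method has $\mathbb E\,\mathcal E\ge\frac1{1944}-o(1)$ for one of the functions $\eta\equiv\frac12\pm\frac1{1944}$.

2. **Clean subset.** If $a>a_2$, semidefinite selection has $\mathbb E|\mathcal S\triangle\mathcal D|=O(n^{1-c})$ for every $\eta$, where $c=c(a)>0$. If $a<a_2$ and $\delta\le\eta\le1-\delta$, every rule has $\mathbb E|\mathcal S\triangle\mathcal D|\ge(2\delta-o(1))n$.

3. **Nearest neighbors.** If $a>a_3$, then $\mathbb E\,\mathcal E(\eta_k)=O((\log n)^{-\rho(1+\beta)/2})$ for $k=\lceil n^c\rceil$ and some $c=c(a)>0$. If $a<a_3$ and $\eta\equiv0$, there is a set $\mathcal C$ in the cube, chosen without seeing $\mathcal D$, for which $\mathbb E\min_{k\le n}\mathcal E(\eta_k)\to1$.

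Part 3 supplies the condition missing from Proposition 3.7 of Shubham et al., which places no restriction on $n$ and $\Delta$. Its proof also shows that, below $a_3$, the filter that keeps a sample when its label agrees with its neighbors can lose all but $o(n)$ clean samples. This filter is the form of cutstats that they analyze.

For $a_2<a<a_3$, semidefinite selection still succeeds. By Proposition 3.1, empirical risk minimization on its output meets the clean-data VC bound up to $O(n^{-c})$.

## 4 Conclusion

Under permutation symmetry, the high-dimensional sample size needed to withstand $\Delta$-separated corruption is $\exp((a_i+o(1))/\Delta^2)$, with a different constant for each task. The sample size that $k$-NN needs is the optimal one raised to the power $a_3/a_1\approx3.23$.

The exact constants are proved for uniform features and $d\gg\log^3n$, and the first two lower bounds use stochastic labels. We do not treat the critical values $a=a_i$, and we do not claim that the rates above the thresholds are optimal. It remains open whether $a_1$ can be attained by a rule that does not use the feature distribution.

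## References

- D. Bahri, H. Jiang, M. Gupta. Deep k-NN for noisy labels. ICML, 2020.
- A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148, 2021.
- S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 1997.
- C. Borgs, J. Chayes, J. Kahn, L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures Algorithms*, 2013.
- T. Cannings, Y. Fan, R. Samworth. Classification with imperfect training labels. *Biometrika*, 2020.
- W. Chaimanowong, Y. Zhu. Approximating invariant functions with the sorting trick is theoretically justified. arXiv:2403.01671, 2024.
- K. Chaudhuri, S. Dasgupta. Rates of convergence for nearest neighbor classification. NeurIPS, 2014.
- M. Csörgő, P. Révész. Strong approximations of the quantile process. *Ann. Statist.*, 1978.
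- S. Dereich. Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.*, 2003.
- S. Dereich, M. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 2005.
- R. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl.*, 1996.
- U. Feige, R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Structures Algorithms*, 2000.
- L. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient classification for metric data. *IEEE Trans. Inf. Theory*, 2014.
- H. Lang, A. Vijayaraghavan, D. Sontag. Training subset selection for weak supervision. NeurIPS, 2022.
- L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 1979.
- F. Muhlenbach, S. Lallich, D. Zighed. Identifying and handling mislabelled instances. *J. Intell. Inf. Syst.*, 2004.
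- J. Qian et al. Rate-distortion-perception tradeoff for Gaussian vector sources. arXiv:2406.18008, 2024.
- M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
- R. Rankin. On packings of spheres in Hilbert space. *Proc. Glasgow Math. Assoc.*, 1955.
- H. Reeve, A. Kabán. Fast rates for a kNN classifier robust to unknown asymmetric label noise. ICML, 2019.
- M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- G. Serra, P. Stavrou, M. Kountouris. On the rate-distortion-perception function for Gaussian processes. arXiv:2501.06363, 2025.
- K. Shubham, P. Karjol, Kiran M K, Prathosh AP. Leveraging data symmetries to select an optimal subset of training data under label noise. arXiv:2605.01874, 2026.
- B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.
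- D. Wilson. Asymptotic properties of nearest neighbor rules using edited data. *IEEE Trans. Syst. Man Cybern.*, 1972.

# Supplementary Material

## A Notation

The constants $c,C>0$ may change from line to line and never depend on $n$ or $d$. We write $\ell=\log n$ and $g(x)=|2\eta(x)-1|$. A *signed vote* at $x$ counts $+1$ for each label equal to $\eta^*(x)$ and $-1$ for each other label.

Splitting the range of $g$ into dyadic intervals and using (2) gives, for $u\ge0$,

$$\int g\,\big(\mathbf 1\{g\le u\}+2e^{-ckg^2}\big)\,d\mu\le K(u+k^{-1/2})^{1+\beta}. \tag{5}$$

## B Theoretical Analysis for General Groups

### B.1 Subset Selection

**Proof of Proposition 3.1.** *Part 1.* Let $I$ be a maximum independent set. Since $|I|\ge|\mathcal C|$, we have $|\mathcal C\setminus I|\le|I\cap\mathcal D|\le\alpha(\mathcal G)$. This proves the first bound.

In (3), put $p_i=\|v_i\|^2\in[0,1]$. Taking $v_i=v_0$ on $\mathcal C$ and $v_i=0$ elsewhere is feasible, so the optimum is at least $|\mathcal C|$. The restriction of an optimal solution to $\mathcal D$ is feasible for $\mathcal G$. Therefore

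$$\sum_{i\in\mathcal C}(1-p_i)\le\sum_{i\in\mathcal D}p_i\le\vartheta(\mathcal G).$$

Each selection error contributes at least $1/2$ to one of these two sums.

*Part 2.* The adversary chooses a maximum independent set of $\mathcal G$ using only the features. For each of its samples, it adds a twin with the same feature and the opposite label. Reveal everything to the learner except which member of each pair is clean. The member with label $1$ is then clean with probability $\eta(x_i)$.

Keeping both members or neither costs one error, and $1\ge2\delta$. Keeping exactly one costs two errors with probability at least $\delta$. Summing over the pairs proves the claim.

*Part 3.* Adding or deleting a sample changes the difference between the error counts of two classifiers by at most one. Hence $\mathcal M$ minimizes the empirical risk on $\mathcal D$ up to $|\mathcal S\triangle\mathcal D|/n$. The expected uniform deviation of that empirical risk is at most $C\sqrt{\operatorname{VC}(\mathcal H)/n}$, by the standard VC bound. ∎

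### B.2 Performance of $k$-NN

**Proof of Proposition 3.2.** Fix $x$ with $\mu(B(x,r))\ge2k/n$. By Chernoff's bound, the ball contains at least $k$ clean samples except with probability $e^{-k/4}$. In that case, corruption replaces at most $M(r)$ of the $k$ nearest clean samples, and changes their signed vote by at most $2M(r)$.

Given the clean features and their order, the clean vote has mean at least $k(g(x)-2Lr^\rho)$. If $g(x)>4Lr^\rho+4M(r)/k$, Hoeffding's inequality bounds the error probability by $e^{-kg(x)^2/8}$. Since $e^{-k/4}\le e^{-kg(x)^2/8}$, the risk bound follows from (5).

Now take $M$ separated orbits in $B(x,r)$, with representatives $z_i$ satisfying $\|z_i-x\|\le r$. Then

$$M(M-1)\Delta^2\le\sum_{i,j}\|z_i-z_j\|^2\le2M\sum_i\|z_i-x\|^2\le2M^2r^2 .$$

Rearranging gives the bound on $M(r)$. ∎

### B.3 Impossibility

We couple two random labelings so that they differ only on an independent set. The positivity step follows the induction of Dobrushin (1996).

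**Lemma B.1.** Consider a graph on $[n]$ with maximum degree at most $D$, and let $t=1/(27D^2)$. There is a random $z\in\{+,-,*\}^n$ whose stars form an independent set and which has the following property. Replacing all stars by $+$ gives independent signs of mean $t$, and replacing them by $-$ gives independent signs of mean $-t$.

**Proof.** For a connected set $A$ of size $j$, listed in increasing order, define a signed measure on $\{+,-,*\}^A$ by

$$m_A=\sum_{i=1}^j\delta_{(+^{i-1},\,*,\,-^{j-i})}-\sum_{i=1}^{j-1}\delta_{(+^i,\,-^{j-i})}.$$

By telescoping, its images under the two replacements are $\delta_{+^j}$ and $\delta_{-^j}$. Put $p=(1-t)/2$ and

$$\mathsf P=\sum_{W\subseteq[n]}t^{|W|}p^{n-|W|}\bigotimes_{A\text{ component of }W}m_A\ \otimes\ \bigotimes_{i\notin W}(\delta_++\delta_-).$$

The images of $\mathsf P$ are the two required product laws, so its total mass is one. Each component carries at most one star, so the stars form an independent set. It remains to prove $\mathsf P\ge0$.

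Fix $z$ with independent star set $I$. Put $b=t/p\le1/(13D^2)$. For $U\subseteq[n]\setminus I$, let

$$\zeta(U)=b^{|U|}\prod_{A\text{ component of }I\cup U}m_A(z_A),\qquad\Xi(\Lambda)=\sum_{U\subseteq\Lambda}\zeta(U).$$

Then $\mathsf P(z)=p^nb^{|I|}\,\Xi([n]\setminus I)$, $\zeta(\emptyset)=1$, and $|\zeta(U)|\le b^{|U|}$.

From now on, use the auxiliary graph joining vertices at distance at most two. Its degree is at most $D'=D^2$. If disjoint sets $U_1,U_2$ have no edge between them in this graph, no vertex of $I$ is an original neighbor of both. Hence $\zeta(U_1\cup U_2)=\zeta(U_1)\zeta(U_2)$.

We prove by induction on $|\Lambda|$ that

$$\Xi(\Lambda)\ge\frac{D'}{D'+1}\,\Xi(\Lambda\setminus\{v\})>0\qquad\text{for }v\in\Lambda .$$

Splitting according to the component of $U$ that contains $v$ gives

$$\Xi(\Lambda)=\Xi(\Lambda\setminus\{v\})+\sum_{v\in A\subseteq\Lambda,\ A\text{ connected}}\zeta(A)\,\Xi(\Lambda\setminus N[A]).$$

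The closed neighborhood $N[A]$ has at most $D'|A|+1$ vertices. The induction hypothesis therefore gives $0<\Xi(\Lambda\setminus N[A])\le e^{|A|}\,\Xi(\Lambda\setminus\{v\})$.

At most $(eD')^{j-1}$ connected sets of size $j$ contain $v$ (Borgs et al., 2013). So the absolute value of the last sum, divided by $\Xi(\Lambda\setminus\{v\})$, is at most

$$\sum_{j\ge1}(eD')^{j-1}(eb)^j\le\frac e{(13-e^2)D'}<\frac1{2D'}\le\frac1{D'+1}.$$

This completes the induction. ∎

**Proof of Proposition 3.3.** Write labels as signs, and condition on features for which the degree bound holds. Under either hypothesis, the adversary draws $z$ from Lemma B.1, conditioned on the corresponding replacement being the clean labeling. It adds an oppositely labeled twin at each star.

The observed multiset is the same function of the features and $z$ under both hypotheses, so it has the same law. For every classifier, the two excess risks sum to $t$. The two expected excess risks thus sum to at least $(1-\nu)t$. ∎

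### B.4 Certified Vote

**Proof of Proposition 3.4.** Put $t=k^{-1/4}$ and $N_V=n\mu(V)$. By Bernstein's inequality, except with probability $4|\mathcal A|e^{-\sqrt k/12}$, the clean count of each label in each $V$ is within $tN_V/2$ of its mean. Consider outcomes where this holds.

An uncrowded $V$ contains at most $2tN_V+1$ corrupted samples. If it occurs in $\mathcal A(x)$, its signed vote is at least

$$N_V\big(g(x)-2LR^\rho-3t\big)-1 .$$

This is positive when $g(x)>2LR^\rho+4t$.

A crowded $V$ contains at least two corrupted samples. A corrupted sample in $U$ would be at distance less than $\Delta$ from one of them other than itself, which is impossible. So if every $V$ in $\mathcal A(x)$ is crowded, the rule returns the vote of the clean samples in the fixed set $H(x)$.

Suppose $N=n\mu(H(x))\ge k$ and $g(x)>4LR^\rho$. That clean vote is a sum of independent variables in $\{0,\pm1\}$, with mean at least $Ng(x)/2$ and variance at most $N$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-ckg(x)^2}$. Now apply (5). ∎

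## C Analysis for the Orthogonal and Permutation Groups

### C.1 Bounds in Every Dimension

**Proof of Proposition 3.5.** The orbit space is a half-line, so $M(r)\le1+2r/\Delta$. Apply Proposition 3.2 with $r=2k/(c_0n)$.

For the converse, let $D=\lceil1/\epsilon\rceil$. Some degree exceeds $D$ with probability at most $n(Cn\Delta)^{D+1}\to0$. Proposition 3.3 then applies. ∎

From here on, $x$ is a sorted uniform vector with law $\mu$. Let $\bar x=(i/(d+1))_{i\le d}$ be its mean. Let $\hat v_j$ be the coordinates of $v\in\mathbb R^d$ in the orthonormal basis

$$\phi_j(i)=\sqrt{\tfrac2{d+1}}\,\sin\tfrac{\pi ij}{d+1},\qquad 1\le j\le d .$$

**Lemma C.1 (Covering).** For all integers $d,m\ge1$, there is a set $\mathcal N_m\subseteq\operatorname{span}\{\phi_j:j\le m\}$ of at most $9^m$ vectors, each with $\sum_jj^2\hat v_j^2\le4m$, such that $x-\bar x$ is within $3/\sqrt m$ of $\mathcal N_m$ except with probability $Ce^{-c\sqrt m}$. In particular, outside a set of this mass, the sorted cube splits into at most $9^m$ cells of diameter at most $6/\sqrt m$.

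**Proof.** Put $v=x-\bar x$ and $Q=\sum_j\min(j,m)^2\hat v_j^2$. We first show that $\mathbb P(Q>4m)\le Ce^{-c\sqrt m}$.

Extend vectors by zero at $0$ and $d+1$, and let $\nabla$ take consecutive differences. The vectors $\nabla\phi_j$ are orthogonal, each has coordinate sum zero, and

$$\|\nabla\phi_j\|=2\sin\frac{\pi j}{2(d+1)}\ge\frac{2j}{d+1}.$$

The spacings of $x$ are nonnegative and sum to one, so $\|\nabla v\|\le1$ and $Q\le(d+1)^2/4$. We may therefore assume $d+1\ge\sqrt m$.

The spacings have the law of $(E_i/S)_{i\le d+1}$, where the $E_i$ are independent standard exponentials with sum $S$. Put $\xi=(E_i-1)_i$ and $\chi_j=\nabla\phi_j/\|\nabla\phi_j\|$. Then $S\hat v_j=\langle\xi,\chi_j\rangle/\|\nabla\phi_j\|$. Except with probability $e^{-c(d+1)}$, we have $S\ge(d+1)/2$, and then

$$Q\le F(\xi)^2:=\sum_j\min(1,m/j)^2\langle\xi,\chi_j\rangle^2 .$$

The function $F$ is $1$-Lipschitz and $\mathbb EF^2\le2m$. A $1$-Lipschitz function of independent standard exponentials satisfies $\mathbb P(F>\mathbb EF+u)\le Ce^{-cu}$ (Bobkov and Ledoux, 1997). This proves the bound on $Q$.

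If $Q\le4m$, the coordinates $j>m$ have total norm at most $2/\sqrt m$. The other coordinates lie in an ellipsoid with semiaxes $2\sqrt m/j\ge2/\sqrt m$. Let $\mathcal N_m$ be a maximal $2/\sqrt m$-separated subset of this ellipsoid. Comparing volumes gives

$$|\mathcal N_m|\le\prod_{j\le m}\frac{3m}j\le(3e)^m\le9^m .$$

The total approximation error is at most $\sqrt{8/m}$. ∎

**Proof of Proposition 3.6.** If $\log(n/k)<3$, the claim holds by enlarging $K$. Otherwise take $m=\lfloor\frac13\log(n/k)\rfloor$ and $r=6/\sqrt m$. Then $r^2\le216/\log(n/k)\le\Delta^2/4$, so $M(r)\le2$.

The cells of mass less than $2k/n$ have total mass at most $2\cdot9^mk/n\le2(k/n)^{1/4}$. Every point in any other cell has $\mu(B(x,r))\ge2k/n$. The last term of Proposition 3.2 is thus at most $2(k/n)^{1/4}+Ce^{-c\sqrt m}$, which the stated bound absorbs. ∎

### C.2 Gaussian Lemmas

We now work in the regime of Theorem 3.7. Asymptotic inequalities are asserted for large $n$.

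Identify $x$ with the function $t\mapsto\sqrt d\,(x_{\lceil dt\rceil}-t)$. This embeds the sorted cube isometrically in $L^2[0,1]$. Let $\gamma$ be the law of a Brownian bridge $Z$. Csörgő and Révész (1978) give a coupling with

$$\mathbb P\big(\|x-Z\|_\infty>d^{-1/2}(C\log d+z)\big)\le Ce^{-cz},\qquad0\le z\le\sqrt d .$$

Take $z$ to be a large multiple of $\ell$. Since $d/\ell^3\to\infty$, we obtain, in the $L^2$ norm,

$$\mathbb P(\|x-Z\|>\epsilon_n)\le n^{-10},\qquad\epsilon_n=o(\ell^{-1/2}). \tag{6}$$

Thus the closed $\epsilon_n$-neighborhood of a Borel set $E$ has $\mu$-mass at least $\gamma(E)-n^{-10}$, and the same holds with $\mu$ and $\gamma$ exchanged. We couple the clean features with independent bridges $Z_1,\dots,Z_n$ in this way.

In the sine basis of $L^2[0,1]$, the coordinates of $Z$ are independent $N(0,\lambda_j)$ variables with $\lambda_j=(\pi j)^{-2}$. We will repeatedly use Bernstein's inequality in the following form. Let $Y=\sum_jb_j\zeta_j^2$, where the $\zeta_j$ are independent standard normals, $0\le b_j\le s^{-2}$ and $\mathbb EY\le C/s$. For fixed $\epsilon>0$ and large $s$,

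$$\mathbb P(|Y-\mathbb EY|>\epsilon/s)\le e^{-c(\epsilon)s}. \tag{7}$$

For $h\in L^2$ with coordinates $h_j$, define

$$A_s(h)=\sum_j\frac{h_j^2}{1+s^2\lambda_j},\qquad A'_s(h)=\sum_j\frac{h_j^2}{(1+s^2\lambda_j)^2},$$

$$\Lambda_s(h)=\frac12\log\frac{\sinh s}s+\frac{s^2}2A_s(h),\qquad D_s(h)=\sum_j\frac1{\pi^2j^2+s^2}+A'_s(h).$$

The first sum in $D_s$ is at most $1/(2s)$ and is asymptotic to $1/(2s)$.

**Lemma C.2 (Small balls).** For all $h\in L^2$ and $r,s>0$, with $D=D_s(h)$,

$$\gamma(B(h,r))\le e^{s^2r^2/2-\Lambda_s(h)},\qquad\gamma\big(B(h,\sqrt D+2/s)\big)\ge\tfrac34\,e^{s^2D/2-2s\sqrt D-\Lambda_s(h)}.$$

**Proof.** Gaussian integration and the identity $\prod_j(1+s^2\lambda_j)=\sinh(s)/s$ give

$$\mathbb Ee^{-s^2\|Z-h\|^2/2}=e^{-\Lambda_s(h)} .$$

Markov's inequality gives the upper bound.

For the lower bound, tilt $\gamma$ by $e^{-s^2\|Z-h\|^2/2}$. The coordinates of $Z-h$ become independent normals with means $-h_j/(1+s^2\lambda_j)$ and variances $\lambda_j/(1+s^2\lambda_j)\le s^{-2}$. So $\|Z-h\|^2$ has mean $D$ and variance at most $4D/s^2$. With tilted probability at least $3/4$, it is within $4\sqrt D/s$ of $D$. Undoing the tilt on this event gives the claim. ∎

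For $w\ge1$, let $\nu_w$ be the centered Gaussian law with independent coordinates of variance $\lambda_j(1+s^2\lambda_j)/(1+w^2s^2\lambda_j)$. Then $\nu_1=\gamma$, and

$$\frac{d\nu_w}{d\gamma}=\frac{e^{-(w^2-1)s^2A_s/2}}{N_w},\qquad N_w=\Big(\frac{w\sinh s}{\sinh ws}\Big)^{1/2}=e^{-(w-1)s/2+O(1)}. \tag{8}$$

Define

$$\sigma_w=\frac{w+2}{2(w+1)},\qquad\kappa_w=\frac{w^2+w+1}{4w(w+1)},$$

$$H_w=\Big\{h:\ \big|sA_s(h)-\tfrac1{2w}\big|\le\epsilon,\ \ \big|sA'_s(h)-\tfrac1{2(w+1)}\big|\le\epsilon\Big\}.$$

**Lemma C.3 (Typical points and hubs).** Fix $w\ge1$ and $\epsilon>0$. For large $s$, we have $\nu_w(H_w^c)\le e^{-cs}$, and every $h\in H_w$ satisfies

$$\gamma\big(B(h,\sqrt{\sigma_w/s})\big)\le e^{-(\kappa_w-\epsilon)s},\qquad\gamma\big(B(h,\sqrt{(\sigma_w+2\epsilon)/s})\big)\ge e^{-(\kappa_w+2\epsilon)s}.$$

**Proof.** Riemann sums give

$$s\,\mathbb E_{\nu_w}A_s\to\frac1\pi\int_0^\infty\frac{du}{u^2+w^2}=\frac1{2w},\qquad s\,\mathbb E_{\nu_w}A'_s\to\frac1\pi\int_0^\infty\frac{u^2\,du}{(u^2+1)(u^2+w^2)}=\frac1{2(w+1)}.$$

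Both quadratic forms have coefficients at most $s^{-2}$, so (7) proves the first claim. The ball bounds follow from Lemma C.2 and the identities $\sigma_w=\frac12+\frac1{2(w+1)}$ and $\kappa_w=\frac12+\frac1{4w}-\frac{\sigma_w}2$. ∎

### C.3 Threshold for the Bayes Classifier

**Proof of Theorem 3.7, part 1.** Take $w=1+\sqrt3$, and write $\sigma=\sigma_w$ and $\kappa=\kappa_w$. From $w^2=2w+2$ we obtain

$$\kappa=\frac{(w-1)^2}{4w}=\frac3{4w},\qquad\sigma\kappa=a_1,\qquad\frac{(w^2-1)(1-\sigma)+w-1}2=w^2\kappa. \tag{9}$$

*The case $a<a_1$.* Put $r=\Delta+2\epsilon_n$ and $s=\sigma/r^2$. By (6), with probability $1-o(1)$, $\mathcal G$ is a subgraph of the graph joining $Z_i$ and $Z_j$ when their distance is at most $r$.

Let $p(h)=\gamma(B(h,r))$ and $q=w^2-1<7$. The probability that this larger graph has a vertex of degree at least seven is at most

$$n\,\mathbb E\min\{1,(np(Z))^7\}\le n^{w^2}\,\mathbb E\,p(Z)^q .$$

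By Lemma C.2, (8) and (9),

$$\mathbb E\,p(Z)^q\le e^{q\sigma s/2}\Big(\frac s{\sinh s}\Big)^{q/2}N_w=e^{-w^2\kappa s+O(\log s)}.$$

Since $\kappa s/\ell\to a_1/a>1$, the probability tends to zero. Proposition 3.3 with $D=6$ and $t=1/972$ proves the lower bound.

*The case $a>a_1$.* Choose $\epsilon,\theta>0$ such that $(\sigma+2\epsilon)/\theta<a$ and $(\kappa+5\epsilon)\theta<1$. Put $s=\theta\ell$. We first show that there are hubs near almost every point: for some constant $R_0$, and all $h_0$ outside a set of $\gamma$-mass $n^{-c}$,

$$\gamma\big(H_w\cap B(h_0,R_0/\sqrt s)\big)\ge e^{-(\kappa+5\epsilon)s}. \tag{10}$$

Let $s'=\delta s$ for a small constant $\delta>0$. By (7), we may assume $A_{s'}(h_0)\le1/s'$. The law $\nu_w$ is the image of $\gamma$ under a diagonal map $T$ with entries in $[1/w,1]$. For $h_1=T^{-1}h_0$, we have $A'_{s'}(h_1)\le A_{s'}(h_1)\le w^2/s'$. Since $w^2<7.5$, this gives $D_{s'}(h_1)\le8/s'$ and $\Lambda_{s'}(h_1)\le4.25s'$. By Lemma C.2,

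$$\nu_w\big(B(h_0,3/\sqrt{s'})\big)\ge\gamma\big(B(h_1,3/\sqrt{s'})\big)\ge e^{-5\delta s}.$$

Choose $5\delta$ smaller than both $\epsilon$ and the constant $c$ in Lemma C.3. The intersection of the ball around $h_0$ with $H_w$ then has $\nu_w$-mass at least $e^{-\epsilon s}$. On $H_w$, (8) and (9) give $d\nu_w/d\gamma\le e^{(\kappa+4\epsilon)s}$. This proves (10) with $R_0=3/\sqrt\delta$.

We now construct the vote. Take the nonempty cells of Lemma C.1 with $m=\lceil\ell^3\rceil$. They have diameter $o(\ell^{-1/2})$ and miss mass at most $n^{-10}$. For each cell $U$, choose $x_U\in U$ and put $V=B(x_U,\Delta-7/\sqrt m)$.

Set $k=n^{c_1}$ with $0<c_1<1-(\kappa+5\epsilon)\theta$. Let $\mathcal A$ consist of the pairs with $n\mu(V)\ge k$, so that (4) holds. Finally, put $R=R_0/\sqrt s+2\Delta=O(\ell^{-1/2})$.

By (6), all queries $x$ outside a set of mass $O(n^{-c})$ are within $\epsilon_n$ of some $h_0$ satisfying (10). Fix such an $x$, and let $E$ be the closed $\epsilon_n$-neighborhood of the set in (10). Then

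$$\mu(E)\ge n^{-(\kappa+5\epsilon)\theta}-n^{-10}.$$

If a cell $U$ meets $E$, then $x_U$ is within $o(\ell^{-1/2})$ of a point $h$ of the set in (10). Hence $V$ contains the part of the sorted cube within distance $\sqrt{(\sigma+2\epsilon)/s}+\epsilon_n$ of $h$. Lemma C.3 and (6) give $n\mu(V)\ge k$. Also $U\cup V\subseteq B(x,R)$, so this pair belongs to $\mathcal A(x)$.

It follows that $n\mu(H(x))\ge n(\mu(E)-n^{-10})\ge k$. Since $\log|\mathcal A|=O(\ell^3)=o(\sqrt k)$, Proposition 3.4 gives the stated rate. ∎

### C.4 Threshold for the Clean Subset

The following lemma converts a kernel inequality into a bound on the Lovász number of a sampled graph.

**Lemma C.4.** Let $W$ be a symmetric measurable kernel with $0\le W\le b$, where $b\ge1$, and with $\int W(h,h')\,d\gamma(h')\le1$ for all $h$. Suppose a Borel set $T$ and a number $\delta\in(0,1]$ satisfy

$$\langle f,Wf\rangle\ge\Big(\int_Tf\,d\gamma\Big)^2-\delta\|f\|^2\qquad\text{for all }f\in L^2(\gamma).$$

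If $n\ge3$ and $b\log n\le\delta^2n$, then the graph joining $i\ne j$ when $W(Z_i,Z_j)>0$ satisfies

$$\mathbb E\vartheta\le n\gamma(T^c)+Cn\sqrt\delta .$$

**Proof.** Let $\Phi=W-\mathbf 1_T\otimes\mathbf 1_T$. Its eigenvalues are at least $-\delta$, and each row has squared $L^2$ norm at most $2b$. Write $\Phi=P+R$, where $P=\sum_l\theta_lf_l\otimes f_l$ contains the eigenvalues $\theta_l>\delta$. We define the eigenfunctions pointwise by $f_l=\Phi f_l/\theta_l$.

Bessel's inequality gives $\sum_l\theta_l^2f_l(h)^2\le2b$. Each row of $R$ is an orthogonal projection of the corresponding row of $\Phi$. Therefore

$$P(h,h)\le2b/\delta,\qquad|R|\le3b/\delta,\qquad\|R(h,\cdot)\|^2\le2b,\qquad\|R\|_{\rm op}\le\delta .$$

Let $R_n$ be the matrix $(R(Z_i,Z_j))$ with its diagonal set to zero. We claim that $\mathbb E\|R_n\|\le Cn\delta$.

We use the following form of the inequality of Rudelson (1999). For independent bounded random vectors $z_1,\dots,z_n$ in a separable Hilbert space,

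$$\mathbb E\Big\|\sum_jz_j\otimes z_j\Big\|\le2\Big\|\sum_j\mathbb E\,z_j\otimes z_j\Big\|+C\log n\ \mathbb E\max_j\|z_j\|^2. \tag{11}$$

It follows by symmetrization from his bound $\mathbb E_\pm\|\sum\pm z_j\otimes z_j\|\le C\sqrt{\log n}\,\max_j\|z_j\|\,\|\sum z_j\otimes z_j\|^{1/2}$, applied in the span of the vectors.

Let $R'=(R(Z_i,Z'_j))$, where $(Z'_j)$ is an independent copy of the sample. For a uniformly random $A\subseteq[n]$, the matrix $R_n$ is four times the average of its $A\times A^c$ block padded with zeros. Hence $\mathbb E\|R_n\|\le4\,\mathbb E\|R'\|$.

Given $(Z_i)$, the columns $z_j$ of $R'$ are independent. Their common second moment is the Gram matrix of the functions $R(Z_i,\cdot)$. Applying (11) to these functions bounds the expected norm of that Gram matrix by $2n\delta^2+Cb\log n\le Cn\delta^2$.

Given $Z'_j$, the quantity $\|z_j\|^2$ is a sum of $n$ independent terms in $[0,9b^2/\delta^2]$, each of mean at most $2b$. Bernstein's inequality and a union bound give

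$$\mathbb E\max_j\|z_j\|^2\le C(nb+b^2\delta^{-2}\log n)\le Cnb .$$

Applying (11) to the columns now gives $\mathbb E\|R'\|^2\le Cn^2\delta^2$. This proves the claim.

Finally, let $(v_i)$ be feasible for (3). Since $P$ is positive semidefinite and $\|v_i\|\le1$,

$$0=\sum_{i\ne j}W(Z_i,Z_j)\langle v_i,v_j\rangle\ge\Big\|\sum_{Z_i\in T}v_i\Big\|^2-n-\frac{2bn}\delta-n\|R_n\| .$$

Also $\sum_{Z_i\in T}\|v_i\|^2=\langle v_0,\sum_{Z_i\in T}v_i\rangle$. Hence

$$\vartheta\le\#\{i:Z_i\notin T\}+\big(n+2bn/\delta+n\|R_n\|\big)^{1/2}.$$

Taking expectations and using $1\le b/\delta\le\delta n$ completes the proof. ∎

**Proof of Theorem 3.7, part 2.** Define $q_j\in(0,1)$ by $q_j/(1-q_j^2)=s^2\lambda_j$. Let $\mathbb Q$ couple two bridges $Z,Z'$ so that their $j$th coordinates are jointly Gaussian with correlation $q_j$, independently over $j$. Multiplying the bivariate normal density ratios gives its density with respect to $\gamma\otimes\gamma$:

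$$\Psi(h,h')=\exp\Big(I+\psi(h)+\psi(h')-\frac{s^2}2\|h-h'\|^2\Big),$$

$$I=-\frac12\sum_j\log(1-q_j^2),\qquad\psi(h)=\frac{s^2}2\sum_j(1-q_j)h_j^2 .$$

The product converges in $L^2$ because $\sum_jq_j^2<\infty$. The kernel $\Psi$ is positive semidefinite, since it is a Gaussian kernel multiplied by the same positive function of each argument. Its rows integrate to one. Therefore

$$\langle f,\Psi f\rangle\ge\Big(\int f\,d\gamma\Big)^2. \tag{12}$$

Write $q_j=q(\pi j/s)$, where $q(u)/(1-q(u)^2)=u^{-2}$. Integration by parts gives

$$-\frac1{2\pi}\int_0^\infty\log(1-q(u)^2)\,du=\frac1\pi\int_0^\infty\frac{1-q(u)}{u^2}\,du=\frac1\pi\int_0^1\sqrt{\frac q{1-q^2}}\,dq=:J .$$

The last integral is a beta integral. It gives $J=2\sqrt{2\pi}/\Gamma(1/4)^2$, so $2J^2=a_2$. The first two integrands are monotone, and Riemann sums give

$$I\sim Js,\qquad\mathbb E\psi(Z)\sim\frac{Js}2,\qquad\mathbb E_{\mathbb Q}\|Z-Z'\|^2=2\sum_j\lambda_j(1-q_j)\sim\frac{2J}s .$$

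We have $2\lambda_j(1-q_j)=2q_j/(s^2(1+q_j))\le s^{-2}$. So (7) applies both to $\psi(Z)/s^2$ and, under $\mathbb Q$, to $\|Z-Z'\|^2$.

In particular, $T_0=\{h:|\psi(h)-Js/2|\le\epsilon s\}$ satisfies $\gamma(T_0^c)\le e^{-cs}$. On $T_0\times T_0$,

$$\Big|\log\Psi(h,h')-2Js+\frac{s^2}2\|h-h'\|^2\Big|\le3\epsilon s. \tag{13}$$

*The case $a<a_2$.* Put $r=\Delta+2\epsilon_n$ and $s=2J/r^2$. By (13), pairs in $T_0\times T_0$ at distance at most $r$ have $\Psi\ge e^{(J-3\epsilon)s}$. Their $\gamma\otimes\gamma$-mass is thus at most $e^{-(J-3\epsilon)s}$. For small $\epsilon$ this is at most $n^{-1-c}$, because $Js/\ell\to a_2/a>1$.

Delete the indices with $Z_i\notin T_0$, and one index from each remaining pair at distance at most $r$. The expected number of deletions is $o(n)$. By (6), the rest form an independent set of $\mathcal G$ with probability $1-o(1)$. Hence $\mathbb E\alpha(\mathcal G)=n-o(n)$, and Proposition 3.1 gives the lower bound.

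*The case $a>a_2$.* Choose $\epsilon,\theta>0$ such that $(2J+\epsilon)/\theta<a$ and $(J+4\epsilon)\theta<1$. Put $s=\theta\ell$ and

$$N=\big\{(h,h'):\big|s\|h-h'\|^2-2J\big|\le\epsilon\big\}.$$

By (7), $\mathbb Q(N^c)\le e^{-cs}$. Let $\delta=n^{-c_2}$ for a sufficiently small $c_2>0$. Markov's inequality gives a set $T\subseteq T_0$ with $\gamma(T^c)\le\delta$ such that

$$\int\Psi(h,h')\mathbf 1_{N^c}(h,h')\,d\gamma(h')\le\delta\qquad\text{for all }h\in T .$$

Set $W=\Psi\,\mathbf 1_N\mathbf 1_{T\times T}$. The kernel $\Psi\mathbf 1_{T\times T}-W$ is symmetric and nonnegative, with row integrals at most $\delta$. By Schur's test, its operator norm is at most $\delta$. Applying (12) to $f\mathbf 1_T$ therefore gives the kernel inequality of Lemma C.4.

By (13), $W\le b:=n^{(J+4\epsilon)\theta}$. For small $c_2$, we have $b\log n\le\delta^2n$. Lemma C.4 bounds the expected Lovász number of the graph of $W$ by $O(n^{1-c_2/2})$.

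Pairs in $N$ are at distance less than $\Delta-2\epsilon_n$. By (6), that graph is a subgraph of $\mathcal G$ except with probability $n^{-9}$. Adding edges cannot increase $\vartheta$, and always $\vartheta\le n$. Thus $\mathbb E\vartheta(\mathcal G)=O(n^{1-c_2/2})$, and Proposition 3.1 completes the proof. ∎

### C.5 Threshold for $k$-NN

**Proof of Theorem 3.7, part 3.** We use Lemma C.3 with $w=1$, where $\sigma_1=3/4$, $\kappa_1=3/8$ and $\sigma_1\kappa_1=9/32$. Fix $b>0$ and take $s=\theta\ell$.

If $b^2>9/32$, choose $\epsilon,\theta$ with $(\sigma_1+2\epsilon)/\theta<b^2$ and $(\kappa_1+2\epsilon)\theta<1$. If $b^2<9/32$, choose them with $\sigma_1/\theta>b^2$ and $(\kappa_1-\epsilon)\theta>1$. Together with (6), the lemma gives a constant $c>0$ such that, outside a set of $\mu$-mass $n^{-c}$,

$$n\,\mu\big(B(x,b/\sqrt\ell)\big)\ \begin{cases}\ge n^{c}&\text{if }b^2>9/32,\\ \le n^{-c}&\text{if }b^2<9/32.\end{cases} \tag{14}$$

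*The case $a>9/16$.* Choose $b$ with $9/32<b^2<a/2$, and put $r=b/\sqrt\ell$ and $k=\lceil n^{c/2}\rceil$. Then $M(r)=O(1)$. Proposition 3.2 and (14) give the stated rate.

*The case $a<9/16$.* Choose $b_0,b>0$ with $a/2<b_0^2<b^2<9/32$, and $\epsilon'>0$ with $2b_0^2(1-\epsilon')>a$. Take $\mathcal N_m$ from Lemma C.1 with $m=\lceil C_1\ell\rceil$, where $3/\sqrt{C_1}<b-b_0$.

For each $v\in\mathcal N_m$ and $i\le n$, choose a unit vector $z_{v,i}\in\operatorname{span}\{\phi_j:m<j\le m'\}$, so that all pairwise inner products are at most $\epsilon'$. We need at most $n9^m$ such vectors. Normalized random sign vectors, Hoeffding's inequality and a union bound show that $m'=O(\ell)$ suffices. In particular $m'\le d$.

Let $\mathcal C$ consist of the points

$$\bar x+v+\frac{b_0}{\sqrt\ell}\,z_{v,i},\qquad v\in\mathcal N_m,\quad i\le n,$$

all with label $1$.

These points lie in the sorted cube. Indeed, $u=v+b_0z_{v,i}/\sqrt\ell$ satisfies $\sum_jj^2\hat u_j^2\le4m+m'^2b_0^2/\ell=O(\ell)$. By Cauchy–Schwarz,

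$$\|\nabla u\|_\infty\le\frac{\sqrt2\,\pi}{(d+1)^{3/2}}\sum_{j\le m'}j|\hat u_j|=O(\ell d^{-3/2})<\frac1{d+1},$$

so all spacings of $\bar x+u$ are positive. Orbit distances between these points are therefore Euclidean distances. Their squares are at least $2b_0^2(1-\epsilon')/\ell>\Delta^2$, so $\mathcal C$ is admissible.

By Lemma C.1, with probability $1-o(1)$, a fresh query has at least $n$ corrupted samples within distance $3/\sqrt m+b_0/\sqrt\ell<b/\sqrt\ell$. By (14), with probability $1-o(1)$, it has no clean sample within distance $b/\sqrt\ell$. On these events, its $k$ nearest neighbors are all corrupted for every $k\le n$. So $\eta_k$ predicts $1$, while $\eta\equiv0$.

The same argument applies to a clean sample and its neighbors among the other samples. This proves the remark about the filter after Theorem 3.7. ∎
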